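# The Low-SNR Sample Complexity of Blind Spectrum Sensing in Gaussian Noise of Unknown Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Eigenvalue based detectors work without the noise power, but they need the noise to be white after a known filter. We determine the cost of sensing when this knowledge is also removed. The model is real valued. One source with iid, bounded, symmetric symbols reaches $M$ receivers through an arbitrary unknown channel with $K$ taps. The noise is stationary Gaussian, and its spectrum is only known to lie between two bounds. Let $\theta$ be the total signal power divided by the upper bound, and let $\kappa$, of order $m$, be the first nonzero cumulant of the symbols beyond the variance. We prove that there is no SNR wall. As $\theta\to0$, the least number of samples that gives prescribed worst-case probabilities of false alarm and detection is asymptotic to $m!\,b^*/(\kappa^2\theta^m)$, where $b^*$ does not depend on the amount of noise uncertainty. We then find the limit of $b^*/(MK)$ for large arrays and for long channels, at every operating point. For $m=4$, $P_{fa}=0.1$ and $P_d=0.9$, these two successive limits give approximately $47.4\,MK/(\kappa^2\theta^4)$ samples. In that case, with one receiver, a detector as cheap as the sample covariance matrix is within 0.9 dB of the optimum.

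## 1 Introduction

A cognitive radio has to detect primary users far below the noise level. If the noise power is uncertain, the energy detector fails below a certain signal-to-noise ratio (SNR), however long it listens. This is the SNR wall of Tandra and Sahai [1]. Zeng and Liang [2] avoided it by comparing eigenvalues of the covariance matrix of stacked samples. Their detectors need neither the channel nor the noise power. They do need the shape of the noise spectrum, and an error in that shape brings back a wall [3]. This leaves a basic question: how many samples does the best detector need when the channel and the noise spectrum are both unknown?

Optimal detection is well understood for independent Gaussian samples in white noise [4]. Unknown noise spectra can be handled in large arrays if the noises of different receivers are uncorrelated [5]. Without such a restriction, a weak signal can be hidden completely at second order. Higher order statistics have long been used for this reason [6, 7]. To our knowledge, the optimal sample size over unknown dispersive channels has not been determined, even in its dependence on the channel length.

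The closest lower bounds concern independent samples. For these, the growth of the sample size with the dimension and the computational gaps are studied in [8, 9]. The principle that the lowest informative moment governs a low-SNR problem is known from multi-reference alignment [10]. The exact threshold for detecting a rank-one tensor in Gaussian noise is also known [11, 12].

We answer the question at low SNR, for one real source with iid, bounded, symmetric symbols in stationary Gaussian noise. First, we show that the sensing problem, with its infinite-dimensional noise uncertainty, reduces to a finite-dimensional Gaussian problem. Second, we solve that problem for large arrays and for long channels. The number of samples is linear in the channel length, whereas the ordinary kurtosis test needs a quadratic number.

Two mechanisms compete in the constant. One is a search over the channel, which succeeds abruptly. For a flat delay profile it succeeds at the tensor threshold of [12]. The other uses the slow fluctuations of the received energy. The worst channel balances the two.

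Several proof ideas are borrowed. The interpolation arguments descend from Guerra [13] and Korada and Macris [14]. The bound on the likelihood at a fixed overlap with the true channel follows the method of El Alaoui and Krzakala [15]. The identity behind our simple detector is the one used to estimate the innovation kurtosis of a linear process [16, 17].

Section 2 sets up the model and Section 3 describes two detectors. Section 4 states and proves the theorems. Section 5 lists the limitations and open questions, and Section 6 concludes. Two lemmas are proved in the appendices.

We write $T$ and $\dagger$ in superscript for transpose and conjugate transpose, $Q$ for the Gaussian tail function, and $D(\cdot\|\cdot)$ for relative entropy. For a sequence $g$, $\hat g(\omega)=\sum_kg(k)e^{-ik\omega}$, and integrals over $\omega$ use the uniform probability measure on the circle. The constant $C$ may change from line to line. Standard concentration inequalities are used as in [18].

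## 2 System Model and Background

We observe $x(1),\dots,x(N)\in\mathbb R^M$ under one of the hypotheses

$$H_0:\ x(t)=\eta(t),\qquad H_1:\ x(t)=\sqrt\theta\sum_{k=0}^{K-1}h(k)s(t-k)+\eta(t).\tag{1}$$

The following assumptions hold throughout.

**(A1)** The symbols $s(t)$ are iid, real, bounded and symmetric, with unit variance. Let $m$ be the smallest order above two at which their cumulant is nonzero, and let $\kappa$ be that cumulant. Then $m$ is finite and even. For BPSK, $m=4$ and $\kappa=-2$.

**(A2)** The channel $h=(h(0),\dots,h(K-1))$ is an unknown unit vector in $\mathbb R^n$, where $n=MK$. We put $h(k)=0$ for other $k$.

**(A3)** The noise is zero-mean, stationary, Gaussian and independent of the symbols. Its spectral density matrix $f$ is unknown, and

$$(1-\varepsilon)I\preceq f(\omega)\preceq I\tag{2}$$

for a fixed $0<\varepsilon\le1$. No smoothness is assumed. White noise of unit power has $f=I$.

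The SNR per receiver, relative to the upper bound in (2), is $\theta/M$. Fix $0<P_{fa}<P_d<1$ and put

$$d=Q^{-1}(P_{fa})-Q^{-1}(P_d)>0.$$

Let $N^*(\theta)$ be the least $N$ for which some detector has false alarm probability at most $P_{fa}$ for every $f$, and detection probability at least $P_d$ for every $h$ and $f$. The detector may be randomized, and may depend on $K$, $\theta$, $\varepsilon$ and the symbol distribution.

**A pair with equal covariances.** Let $P_0$ be the law of the data under $H_0$ with $f=I$. Let $P_h$ be the law under $H_1$ with

$$f=I-\theta\,\hat h\hat h^\dagger.\tag{3}$$

Since $\|\hat h(\omega)\|^2\le K$, this spectrum is allowed once $\theta K\le\varepsilon$. Under both laws the data are white with unit power. The statistical covariance matrix of [2] is therefore the same under both, for every smoothing factor.

**The Gaussian problem.** For a finitely supported sequence $g$ in $\mathbb R^M$, let $T(g)$ be the array with entries

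$$\sum_tg_{i_1}(t)\,g_{i_2}(t+\tau_2)\cdots g_{i_m}(t+\tau_m),$$

indexed by $i_1,\dots,i_m$ and $\tau_2,\dots,\tau_m$. Under $H_1$, the cumulants of $x$ of order $m$ are $\kappa\theta^{m/2}T(h)$. Put $\rho_\tau(g,h)=\sum_kg(k)^Th(k+\tau)$. Summing over the indices gives

$$\Gamma(g,h):=\langle T(g),T(h)\rangle=\sum_\tau\rho_\tau(g,h)^m\ \ge\ \langle g,h\rangle^m.\tag{4}$$

Let $\mathcal V$ be the span of $\{T(h):h\in\mathbb R^n\}$, and let $Z$ be a standard Gaussian vector in $\mathcal V$. Problem $\mathcal G(b)$ is to test

$$Y=Z\qquad\text{against}\qquad Y=\sqrt b\,T(h)+Z,\quad\|h\|=1.\tag{5}$$

Call $b$ *feasible* if some test has size at most $P_{fa}$ and power at least $P_d$ for every $h$. An observation from $\mathcal G(b)$ can be turned into one from $\mathcal G(b_1)$, $b_1<b$, by scaling it and adding noise. Hence every number above a feasible one is feasible.

Let $b^*=b^*(M,K)$ be the infimum of the feasible $b$. It is finite because $\|T(h)\|\ge1$. It is at least $d^2$ because $\|T(h)\|=1$ for a channel with one nonzero tap.

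## 3 Cumulant based Detections

### 3.1 The algorithms

Put $N'=N-K+1$. A bar denotes the average over $t=1,\dots,N'$.

**Algorithm 1** *Energy fluctuation detection (for $m=4$)*

*Step 1.* For $0\le\tau<K$ compute

$$c_\tau=\overline{\|x(t)\|^2\|x(t+\tau)\|^2}-\overline{\|x(t)\|^2}\cdot\overline{\|x(t+\tau)\|^2}-2\big\|\overline{x(t)x(t+\tau)^T}\big\|_F^2 .$$

*Step 2.* Form $S=c_0+2(c_1+\dots+c_{K-1})$.

*Step 3.* Decide $H_1$ if $\operatorname{sgn}(\kappa)S>Q^{-1}(P_{fa})\sqrt{V/N}$, where

$$V=16M^2(K-1)+8M(M+2).\tag{6}$$

The population value of $c_\tau$ is $\kappa\theta^2\sum_k\|h(k)\|^2\|h(k+\tau)\|^2$. That of $S$ is therefore $\kappa\theta^2$, for every channel and every noise spectrum. The ordinary kurtosis $c_0$ retains only $\kappa\theta^2/K$ when the taps have equal power.

For the second algorithm, define Hermite polynomials by $e^{\lambda y-v\lambda^2/2}=\sum_j\lambda^j\mathsf H_j(y;v)/j!$. For $g\in\mathbb R^n$ put

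$$y_g(t)=\sum_kg(k)^Tx(t+k),\qquad U(g)=\frac{\operatorname{sgn}(\kappa)}{\sqrt{m!N'}}\sum_{t=1}^{N'}\mathsf H_m\big(y_g(t);\overline{y_g^2}\big).$$

Choose $g_1,\dots,g_J$ so that the $T(g_j)$ form a basis of $\mathcal V$.

**Algorithm 2** *Full cumulant detection*

*Step 1.* Define $Y_N\in\mathcal V$ by $\langle Y_N,T(g_j)\rangle=U(g_j)$ for all $j$.

*Step 2.* Let $\tilde R_{ij}(\tau)$ be the average of the $N'-|\tau|$ available products $y_{g_i}(t)y_{g_j}(t+\tau)$. Define a symmetric operator $\tilde C$ on $\mathcal V$ by

$$\langle T(g_i),\tilde CT(g_j)\rangle=\sum_{|\tau|<N'}\Big(1-\frac{|\tau|}{N'}\Big)\tilde R_{ij}(\tau)^m.\tag{7}$$

*Step 3.* Draw an independent standard Gaussian vector $Z'\in\mathcal V$. Apply a test for problem (5) to

$$\tilde Y_N=Y_N+(I-\tilde C)_+^{1/2}Z',$$

where the subscript $+$ denotes the positive part.

The added noise makes the limiting covariance independent of $f$.

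### 3.2 Theoretical analysis

In this subsection $M$ and $K$ are fixed, and

$$\theta\to0,\qquad\kappa^2\theta^mN/m!\to b\in(0,\infty).\tag{8}$$

Let $\zeta_g$ be the noise part of $y_g$, and put

$$F(g)=\frac{\operatorname{sgn}(\kappa)}{\sqrt{m!N'}}\sum_{t=1}^{N'}\mathsf H_m\big(\zeta_g(t);\mathrm E\zeta_g^2\big).$$

**Lemma 1.** Along (8), let the channel converge to $h$, and let $f$ vary arbitrarily subject to $0\preceq f\preceq I$.

1. Under $H_1$, $U(g)=\sqrt b\,\Gamma(g,h)+F(g)+o_P(1)$. Under $H_0$ the same holds without the first term.
2. The variance of a fixed finite combination $\sum_g\alpha_gF(g)$ is at most its value for $f=I$, which tends to $\|\sum_g\alpha_gT(g)\|^2$. The variance has this same limit if $f\succeq(1-o(1))I$. Finitely many $F(g)$ are asymptotically jointly Gaussian along every subsequence on which their covariances converge.
3. Under either hypothesis, (7) equals $\operatorname{Cov}(F(g_i),F(g_j))+o_P(1)$.

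The proof is in Appendix A. By passing to subsequences, the lemma shows that $\tilde Y_N$ converges in law to the observation $Y$ of (5) under either hypothesis. Under $P_0$ and $P_h$, the same holds for $Y_N$ itself.

The next lemma, proved in Appendix B, will show that the rest of the data is of no further use.

**Lemma 2.** Along (8), $\limsup D(P_h\|P_0)\le b\|T(h)\|^2/2$ for every unit vector $h$.

## 4 Performance Analysis and Fundamental Limit

**Theorem 1.** Assume (A1)–(A3), and fix $M$ and $K$. For every $0<\varepsilon\le1$,

$$\lim_{\theta\to0}\theta^mN^*(\theta)=\frac{m!}{\kappa^2}\,b^*(M,K).$$

To evaluate $b^*$, let $\psi(x)=x-\log(1+x)$. A *profile* is a bounded probability density $p$ on $[0,1]$, extended by zero. It describes how the channel power is spread over the delays. Define

$$\Psi_p(\gamma)=\int_0^1\psi(\gamma p(u))\,du,\qquad B(p)=\frac{(m-1)^{m-1}}{m^m}\inf_{\gamma>0}\frac{\gamma^m}{\Psi_p(\gamma)^{m-1}},$$

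$$W(p)=\int_{-1}^1\Big(\int p(u)p(u+\tau)\,du\Big)^2d\tau,\qquad B_m=\inf_{0<u<1}\frac{-\log(1-u)-u}{u^m}.$$

**Theorem 2.** Let $MK\to\infty$, with $m$, $P_{fa}$ and $P_d$ fixed.

(a) If $m\ge6$, or if $M\to\infty$, then $b^*/(MK)\to B_m$.

(b) If $m=4$ and $M$ is fixed, then

$$\frac{b^*}{MK}\ \to\ c^*:=\sup_p\ \min\Big\{B(p),\ \frac{Md^2}{3W(p)}\Big\},\tag{9}$$

where $p$ ranges over all profiles. In particular, $c^*=B_4$ if $Md^2\ge2B_4$.

Numerically, $B_4\approx1.976$. For $P_{fa}=0.1$ and $P_d=0.9$ we have $d^2\approx6.57>2B_4$. At this operating point and for $m=4$, the two theorems give

$$\lim_{MK\to\infty}\ \lim_{\theta\to0}\ \frac{\kappa^2\theta^4N^*(\theta)}{MK}=24B_4\approx47.4.\tag{10}$$

**Theorem 3.** Assume (A1)–(A3), $m=4$ and $P_{fa}<1/2<P_d$. Fix $M$ and $K$, and let $\theta\to0$ with $\kappa^2\theta^4N\to d^2V$. Then Algorithm 1 has false alarm probability at most $P_{fa}+o(1)$ and detection probability at least $P_d-o(1)$, uniformly in $h$ and $f$.

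For $M=1$ and $K\to\infty$, at the operating point of (10), this sample size is $16d^2/(24B_4)\approx2.22$ times the optimum. Since $N$ scales as $\theta^{-4}$, the loss in SNR is about 0.86 dB.

### 4.1 The low-SNR limit

*Proof of Theorem 1, upper bound.* Let $b>b^*$. We first construct a test for $\mathcal G(b)$ that meets both requirements strictly. Take a feasible $b_1<b$, with test $\phi_1$, and put

$$\phi_2(y)=\mathrm E\,\phi_1\big(\sqrt{b_1/b}\;y+\sqrt{1-b_1/b}\;Z\big).$$

This test meets the requirements in $\mathcal G(b)$. It is continuous and takes values in $(0,1)$. Next let

$$u(y)=(\|y\|^2-\dim\mathcal V-b/2)\,\mathbf 1\{\|y\|\le r\}.$$

For large $r$, its mean is negative under the null hypothesis and at least $b/4$ under every alternative. For small $\delta>0$, $\phi=\phi_2+\delta u$ is therefore a test that meets both requirements strictly. It is continuous almost everywhere.

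Use $\phi$ in Algorithm 2 with $N=\lceil m!b/(\kappa^2\theta^m)\rceil$. Suppose a requirement failed along a sequence $\theta\to0$. Choose violating channels and spectra, and pass to a subsequence on which the channels converge. The convergence of $\tilde Y_N$ to $Y$ gives a contradiction. Hence $N^*(\theta)\le N$ for all small $\theta$.

*Lower bound.* Suppose $\kappa^2\theta^mN^*(\theta)/m!\le b$ along a sequence $\theta\to0$. We show that $b$ is feasible. Take $N=\lceil m!b/(\kappa^2\theta^m)\rceil$, and let $\phi_\theta$ be detectors that meet the requirements with $N$ samples.

Along a subsequence, $(\phi_\theta,Y_N)$ converges in law under $P_0$ to a pair $(\Phi,Z)$. Put $\phi(y)=\mathrm E[\Phi\mid Z=y]$. Then $\mathrm E\phi(Z)\le P_{fa}$.

Fix $h$. Let $l(y)=\sqrt b\langle T(h),y\rangle-b\|T(h)\|^2/2$, and let $l_r$ be $l$ clipped to $[-r,r]$. Let $P^{(r)}$ be the probability measure proportional to $e^{l_r(Y_N)}P_0$. Then

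$$D(P_h\|P^{(r)})=D(P_h\|P_0)-\mathrm E_{P_h}l_r(Y_N)+\log\mathrm E_{P_0}e^{l_r(Y_N)}.$$

By Lemmas 1 and 2, the upper limit of this expression is at most

$$b\|T(h)\|^2/2-\mathrm E\,l_r(\sqrt b\,T(h)+Z)+\log\mathrm Ee^{l_r(Z)},$$

which tends to zero as $r\to\infty$. On the other hand,

$$\mathrm E_{P^{(r)}}\phi_\theta\to\mathrm E[\phi(Z)e^{l_r(Z)}]\big/\mathrm Ee^{l_r(Z)}.$$

Apply Pinsker's inequality and let $r\to\infty$. This gives $\mathrm E[\phi(Z)e^{l(Z)}]\ge P_d$. The left side is the power of $\phi$ at $h$, so $b$ is feasible. ∎

*Proof of Theorem 3.* For $m=4$, $U(g)$ is a fixed multiple of the sample fourth cumulant tensor of $(x(t),\dots,x(t+K-1))$, evaluated at $g^{\otimes4}$. By polarization, $\sqrt{N'}S$ is a fixed linear combination of finitely many $U(g)$.

By Lemma 1, every subsequential limit of $\operatorname{sgn}(\kappa)S\sqrt{N/V}$ is Gaussian. Its mean is $0$ under $H_0$ and $d$ under $H_1$. Its variance is at most the value for white noise.

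For white noise and $\tau>0$, the leading part of $c_\tau$ is the average of $(\|\eta(t)\|^2-M)(\|\eta(t+\tau)\|^2-M)$. Each such term has variance $4M^2$. For $\tau=0$ the term is

$$\sum_i\mathsf H_4(\eta_i(t);1)+2\sum_{i<j}\mathsf H_2(\eta_i(t);1)\mathsf H_2(\eta_j(t);1),$$

with variance $8M(M+2)$. Terms with different $(t,\tau)$ are uncorrelated. By (6), the limiting variance is thus at most one. The threshold $Q^{-1}(P_{fa})$ lies strictly between $0$ and $d$, so a smaller variance only reduces both errors. ∎

### 4.2 Tests for the Gaussian problem

This subsection proves the upper bounds in Theorem 2. From now on $b=\beta n$, with $\beta$ fixed and $n=MK\to\infty$. Write $G_0$ and $G_h$ for the laws in (5), and $G_\pi=\int G_h\,\pi(dh)$ for a prior $\pi$. For $\gamma>0$ put

$$\Lambda_\beta(\gamma)=\sup_{\rho\in\mathbb R}(\gamma\rho-\beta\rho^m)=\frac{m-1}m\,\gamma\Big(\frac\gamma{m\beta}\Big)^{1/(m-1)}.$$

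From (4) and the definition of $B(p)$,

$$\beta\,\Gamma(g,g')\ge\gamma\langle g,g'\rangle-\Lambda_\beta(\gamma),\tag{11}$$

$$\beta\le B(p)\iff\Psi_p(\gamma)\le\Lambda_\beta(\gamma)\ \text{ for all }\gamma>0.\tag{12}$$

On the positive half-line, $\psi$ is the Legendre transform of $-u-\log(1-u)$. Hence (12) shows that the flat profile has $B(1)=B_m$. Jensen's inequality gives $B(p)\le B(1)$. Since $W(1)=2/3$, the last sentence of Theorem 2 follows from (9).

**Lemma 3.** For every prior $\pi$ on the unit sphere and all $n',\gamma>0$,

$$D(G_\pi\|G_0)\ge\frac12\sum_{i,k}\psi\big(n'\gamma\,\mathrm E_\pi h_i(k)^2\big)-\frac{n'}2\Lambda_{b/n'}(\gamma).$$

*Proof.* For $0\le t\le1$, observe $\sqrt{tb}\,T(h)$ and $\sqrt{(1-t)n'\gamma}\,h$ in independent standard Gaussian noises. Let $D(t)$ be the relative entropy of this observation with respect to pure noise. It equals half the mean signal energy minus the mutual information.

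The derivative of the mutual information in each power gain is half the corresponding minimum mean square error [19]. With $g,g'$ drawn independently from the posterior, this and (11) give

$$D'(t)=\tfrac12\mathrm E\big[b\,\Gamma(g,g')-n'\gamma\langle g,g'\rangle\big]\ge-\tfrac{n'}2\Lambda_{b/n'}(\gamma).$$

At $t=0$, the capacity formula for parallel Gaussian channels bounds the mutual information by $\frac12\sum_{i,k}\log(1+n'\gamma\,\mathrm Eh_i(k)^2)$. So $D(0)$ is at least the first term in the statement. Integrating over $t$ completes the proof. ∎

The next lemma turns a bound for all priors into one test for all channels.

**Lemma 4.** Let $\mathcal S_n$ be compact subsets of the unit sphere, and let $\delta>0$. Suppose that $D(G_\pi\|G_0)\ge\delta n$ for every prior on $\mathcal S_n$. Then there are tests whose size tends to zero and whose power tends to one uniformly on $\mathcal S_n$.

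*Proof.* We split $\mathcal S_n$ into two parts, and decide for the alternative if the test for either part does. An empty part is ignored.

First consider the channels with $\|T(h)\|^2\le\sqrt n$. By compactness, some prior $\pi^*$ on this set minimizes $D(G_\pi\|G_0)$. Let $L^*=dG_{\pi^*}/dG_0$. Csiszár's inequality for the minimizer over a convex set of laws [20] states that

$$D(G_h\|G_0)\ge D(G_h\|G_{\pi^*})+D(G_{\pi^*}\|G_0).$$

Thus $\mathrm E_{G_h}\log L^*\ge\delta n$ for every $h$ in the set. The gradient of $\log L^*$ has squared norm at most $b\sqrt n$, so its variance under $G_h$ is $o(n^2)$. The test $\log L^*>\delta n/2$ therefore has power tending to one. Its size is at most $e^{-\delta n/2}$ by Markov's inequality.

Now consider the channels with $\|T(h)\|^2>\sqrt n$. The entries of $T(h)$ are sums over disjoint groups of at most $K$ entries of $h^{\otimes m}$. Hence $\|T(h)-T(g)\|\le m\sqrt K\|h-g\|$ on the sphere. Take a $1/n$-net of this set with at most $(3n)^n$ points. Decide for the alternative if

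$$\langle Y,T(g)\rangle>n^{3/5}\|T(g)\|$$

for some net point $g$. The size tends to zero by the union bound. Under $G_h$, at the net point nearest to $h$, the variable $\langle Y,T(g)\rangle/\|T(g)\|$ has variance one and mean at least $\sqrt b\,(n^{1/4}-o(1))$. So the power tends to one. ∎

*Upper bound in Theorem 2(a).* If $\beta>B_m$, then $\psi(\gamma)>\Lambda_\beta(\gamma)$ for some $\gamma$. Lemma 3 with $n'=n$ and Jensen's inequality give

$$D(G_\pi\|G_0)\ge\tfrac n2\big(\psi(\gamma)-\Lambda_\beta(\gamma)\big)$$

for every prior. By Lemma 4, $\beta n$ is feasible for large $n$.

*Upper bound in Theorem 2(b).* Let $\beta>c^*$. Choose $\nu>0$ and $c_1$ with

$$c^*<c_1<c_2:=\beta/(1+\nu).$$

Put $\ell=\lfloor\nu K\rfloor$, $K'=K+\ell-1$ and $n'=MK'$. Then $b/n'\ge c_2$.

For a probability vector $a$ on $\{0,\dots,K-1\}$, let $\tilde a$ be its convolution with the uniform distribution on $\{0,\dots,\ell-1\}$. Let $p_a$ be the step profile with values $K'\tilde a(k)$ on $K'$ equal cells. Its height is at most $K'/\ell$ and its total variation is at most $2K'/\ell$. Thus all the $p_a$, for all large $K$, lie in one totally bounded subset of $L^1[0,1]$.

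For a channel $h$ put $a_h(k)=\|h(k)\|^2$. By (12), the set

$$\mathcal C=\{a:B(p_a)\ge c_1\}$$

is compact and convex. We use one test for the channels with $a_h\notin\mathcal C$ and another for the rest.

*Channels with $a_h\notin\mathcal C$.* If $a\notin\mathcal C$, then $\Psi_{p_a}(\gamma)>\Lambda_{c_1}(\gamma)$ for some $\gamma$. We have $\Psi_{p_a}(\gamma)\le\min(\gamma,C\gamma^2)$, while $\Lambda_{c_1}(\gamma)$ is a multiple of $\gamma^{4/3}$. So $\gamma$ lies in a fixed compact subset of $(0,\infty)$. Consequently

$$\Psi_{p_a}(\gamma)-\Lambda_{c_2}(\gamma)\ge2\delta$$

for a fixed $\delta>0$.

The map $p\mapsto\Psi_p(\gamma)$ is $\gamma$-Lipschitz in $L^1$. We can therefore cover these $p_a$ by a bounded number of closed balls, such that on each ball $\Psi_p(\gamma)-\Lambda_{c_2}(\gamma)\ge\delta$ for one value of $\gamma$.

Let $\pi$ be a prior on the channels whose $p_{a_h}$ lies in a given ball, and put $a=\mathrm E_\pi a_h$. By convexity, $p_a$ lies in the same ball. Jensen's inequality, applied over the receivers and then over the convolution, gives

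$$\sum_{i,k}\psi\big(n'\gamma\,\mathrm E_\pi h_i(k)^2\big)\ge M\sum_k\psi(\gamma K'a(k))\ge n'\Psi_{p_a}(\gamma).$$

By Lemma 3, $D(G_\pi\|G_0)\ge\delta n'/2$. Apply Lemma 4 to each ball and combine the tests. All channels with $a_h\notin\mathcal C$ are then detected with vanishing errors.

*Channels with $a_h\in\mathcal C$.* Assume $\mathcal C$ is nonempty. Let $A_a$ be the Fourier transform of $\tilde a$. Let $a^\circ$ minimize $\int|A_a|^4d\omega$ over $\mathcal C$, with minimum $W_0$, and put $A^\circ=A_{a^\circ}$. For $a\in\mathcal C$, the first order condition and the Cauchy–Schwarz inequality give

$$W_0\le\int|A^\circ|^3|A_a|\,d\omega\le W_0^{1/2}\Big(\int|A^\circ|^2|A_a|^2d\omega\Big)^{1/2}.\tag{13}$$

The autocorrelation of $p_a$ is the linear interpolation of $K'$ times that of $\tilde a$. Hence $W(p_{a^\circ})\le K'W_0$. Since $B(p_{a^\circ})>c^*$, the definition of $c^*$ forces $Md^2/(3W(p_{a^\circ}))\le c^*$. Therefore

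$$W_0\ge\frac{Md^2}{3c^*K'}.\tag{14}$$

Let $g$ have independent entries $g_i(k)\sim\mathcal N(0,\tilde a^\circ(k)/M)$, and put $\mu=\mathrm ET(g)$. By (4) and Parseval's identity, for every finitely supported $h$,

$$\langle\mu,T(h)\rangle=\frac3{M^2}\int|A^\circ|^2|\hat a_h|^2d\omega.\tag{15}$$

Since $|\hat a_h|\ge|A_{a_h}|$, (13) shows that this is at least $3W_0/M^2$ when $a_h\in\mathcal C$. Averaging (15) over $h$ distributed as $g$ gives

$$\|\mu\|^2=\frac3{M^2}\Big(W_0+\frac2M\Big(\sum_k\tilde a^\circ(k)^2\Big)^2\Big)=\frac{3W_0}{M^2}(1+o(1)),$$

where we used $\sum_k\tilde a^\circ(k)^2\le1/\ell$ and (14).

The statistic $\langle\mu,Y\rangle$ is Gaussian with variance at most $\|\mu\|^2$. For $a_h\in\mathcal C$ its mean is positive, and its squared mean divided by its variance is at least

$$(1-o(1))\frac{3bW_0}{M^2}\ge(1-o(1))\frac{c_2}{c^*}\,d^2 .$$

As $c_2>c^*$, a threshold on this statistic meets both requirements with a fixed margin. Combining it with the previous test shows that $\beta n$ is feasible for large $K$. ∎

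### 4.3 The least favorable channels

This subsection proves the lower bounds in Theorem 2. In case (a), take $p=1$ and $v=0$. In case (b), take any profile $p$ and $v=3\beta W(p)/M$.

**Proposition 1.** If $0<\beta<B(p)$, there are priors $\pi$ on the unit sphere and vectors $\mu\in\mathcal V$ such that $b\|\mu\|^2\to v$ and

$$\big\|G_\pi-\mathcal N(\sqrt b\,\mu,I)\big\|_{TV}\to0.$$

By the proposition and the Neyman–Pearson lemma, a test of size $P_{fa}$ has average power at most $Q(Q^{-1}(P_{fa})-\sqrt v)+o(1)$. If $v<d^2$, then $\beta n$ is not feasible for large $n$. In case (b), the condition $v<d^2$ reads $\beta<Md^2/(3W(p))$. The proposition thus completes the proof of Theorem 2.

*Proof. Step 1: the prior.* Let $p_k$ be the average of $p$ over the $k$th of $K$ equal cells. Let $\Pi$ be the $n\times n$ diagonal matrix with the value $p_k$ at each coordinate of tap $k$. Define

$$\xi\sim\mathcal N(0,\Pi/n),\qquad\mu=\mathrm ET(\xi),\qquad\Delta_\gamma=\Pi(I+\gamma\Pi)^{-1}.$$

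Here $\gamma$ ranges over a finite set containing $0$. This set is chosen in Step 3 and depends only on $\beta$, $p$ and $m$.

For $h\in\mathbb R^n$ and $|\tau|<K$, define $h_\tau\in\mathbb R^n$ by $h_\tau(k)=h(k+\tau)$, $0\le k<K$. Thus $\rho_\tau(g,h)=\langle g,h_\tau\rangle$. Let $\Omega$ be the event that

$$\sup_\omega\|\hat\xi(\omega)\|^2\le\log^2n,\qquad\big|\xi_\tau^T\Delta\xi_{\tau'}-\mathrm E\,\xi_\tau^T\Delta\xi_{\tau'}\big|\le n^{-2/5}\tag{16}$$

for all $\tau,\tau'$ and for $\Delta=I$ and each $\Delta=\Delta_\gamma$.

The supremum in (16) has mean $O(\log n)$, by the Salem–Zygmund bound [21] applied to each receiver. Each quadratic form violates its bound with probability at most $2\exp(-n^{1/5}/C)$, by the Hanson–Wright inequality. So $P(\Omega)\to1$. On $\Omega$ we have $|\|\xi\|-1|\le n^{-2/5}$.

Let $\pi$ be the law of $\xi/\|\xi\|$ given $\Omega$. All estimates below are uniform over $h$ in the support of $\pi$.

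By (4),

$$\langle\mu,T(h)\rangle=(m-1)!!\sum_\tau(h_\tau^T\Pi h_\tau/n)^{m/2}.$$

Hence $b\langle\mu,T(h)\rangle\le CKn^{1-m/2}$, which tends to zero in case (a). In case (b), (16) gives $h_\tau^T\Pi h_\tau=K^{-1}\sum_kp_kp_{k+\tau}+o(1)$. Uniformly in $\tau$, this is within $o(1)$ of the autocorrelation of $p$ at $\tau/K$, because the step approximations converge to $p$ in $L^2$. In both cases,

$$b\langle\mu,T(h)\rangle\to v,\qquad b\|\mu\|^2\to v.\tag{17}$$

The second limit follows from the first by averaging over $\xi$, since $0\le b\langle\mu,T(\xi)\rangle\le C\|\xi\|^m$.

Put $j=\lceil n^{1/4}\rceil$. Let $\mathcal E$ be the set of vectors $e=\sum_\tau\alpha_\tau h_\tau$ for which $\|\alpha\|=1$ and $\alpha$ has at most $j$ nonzero entries. The expectations in (16) vanish for $\tau\ne\tau'$, and $jn^{-2/5}\to0$. Applying the rearrangement inequality to the terms with $\tau=\tau'$, we obtain

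$$\|e\|^2\le1+o(1),\qquad e^T\Delta_\gamma e\le\frac1K\sum_k\frac{p_k^2}{1+\gamma p_k}+o(1)\qquad(e\in\mathcal E).\tag{18}$$

For a unit vector $g$, let $r(g)=\max_{e\in\mathcal E}\langle g,e\rangle\le1+o(1)$. This is the Euclidean norm of the $j$ largest values $|\rho_\tau(g,h)|$. Each remaining value satisfies $\rho_\tau^2\le r(g)^2/j$. Also $\sum_\tau\rho_\tau^2\le2\log^2n$, by (16) and Parseval's identity. Therefore

$$\Gamma(g,h)\le r(g)^m+o(1).\tag{19}$$

In particular, the seminorm $g\mapsto\Gamma(g,h)^{1/m}$ is at most $2\|g\|$, and $\|T(h)\|^2\le2^m$.

Now fix $h$ and let $Y=\sqrt b\,T(h)+Z$. The density of $G_\pi$ with respect to $\mathcal N(\sqrt b\,\mu,I)$, evaluated at $Y$, is

$$\mathcal R=\frac{\int\exp\big(b\Gamma(g,h)+\sqrt b\langle T(g),Z\rangle-\frac b2\|T(g)\|^2\big)\,\pi(dg)}{\exp\big(\sqrt b\langle\mu,Y\rangle-\frac b2\|\mu\|^2\big)}.\tag{20}$$

Write $\mathcal R=\mathcal R_1+\mathcal R_2$, according to whether $\Gamma(g,h)\le\delta$ or $\Gamma(g,h)>\delta$. The constant $\delta\in(0,1)$ is chosen next.

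*Step 2: small overlaps.* Integrating over $Z$ and using (17),

$$\mathrm E\mathcal R_1=\int_{\Gamma\le\delta}e^{b\langle T(g)-\mu,\,T(h)-\mu\rangle}\pi(dg)\le e^{-v+o(1)}\Big(1+\int_0^{b\delta}e^t\,\pi\{b\Gamma>t\}\,dt\Big).\tag{21}$$

As a function of the standard Gaussian vector underlying $\xi$, $\Gamma(\xi,h)^{1/m}$ is Lipschitz with constant $2(\|p\|_\infty/n)^{1/2}$. Its mean is at most $((v+o(1))/b)^{1/m}$. Gaussian concentration gives

$$\pi\{b\Gamma>t\}\le2\exp\Big(-c_0n^{1-2/m}\big[(1-o(1))t^{1/m}-(v+o(1))^{1/m}\big]_+^2\Big),$$

where $c_0>0$ depends only on $\beta$, $p$ and $m$.

This bound tends to zero for each fixed $t>v$. For $t$ above a fixed constant, it is at most $2\exp(-\frac{c_0}4\,t\,(n/t)^{1-2/m})$. Choose $\delta$ so small that the latter is at most $2e^{-2t}$ whenever $t\le b\delta$. Dominated convergence in (21) now gives

$$\mathrm E\mathcal R_1\le1+o(1).\tag{22}$$

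*Step 3: large overlaps.* We show that $\mathcal R_2\to0$ in probability. By (17), the logarithm of the denominator in (20) is bounded in probability. It remains to treat the numerator.

Discretizing the coefficients $\alpha$ gives a subset $\mathcal E_0\subset\mathcal E$ of size $e^{O(j\log n)}=e^{o(n)}$, on which the maximum defining $r(g)$ is attained up to $o(1)$. Take a grid of mesh $\nu<1$ in $[\delta^{1/m}/2,\,2]$. By (19), the set $\{\Gamma>\delta\}$ is covered by the $e^{o(n)}$ sets

$$A=\{g:\ \langle g,e\rangle\ge q,\ \ \Gamma(g,h)\le(q+2\nu)^m\},$$

where $e\in\mathcal E_0$ and $q$ is a grid point. For each $q$ put $\gamma=m\beta q^{m-1}$, so that $\Lambda_\beta(\gamma)=\gamma q-\beta q^m$. These values, together with $0$, form the finite set used in Step 1.

Fix such a set $A$ with $\pi(A)>0$, and define

$$X_A=\log\int_A\exp\big(\sqrt b\langle T(g),Z\rangle-\tfrac b2\|T(g)\|^2\big)\,\pi(dg).$$

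We use Kahane's comparison [22]: for centered Gaussian fields $X$, the quantity $\mathrm E\log\int_Ae^{X-\mathrm EX^2/2}d\pi$ does not increase when the covariance increases pointwise. Indeed, interpolate linearly between the two covariances. By Gaussian integration by parts, the derivative is $-\frac12$ times an average of their difference over pairs of points.

Let $z_0\in\mathbb R$ and $z\in\mathbb R^n$ be independent standard Gaussians. By (11), the field $\sqrt b\langle T(g),Z\rangle+\sqrt{n\Lambda_\beta(\gamma)}\,z_0$ has covariance at least that of $\sqrt{n\gamma}\langle z,g\rangle$. We also have $1\le e^{n\gamma(\langle g,e\rangle-q)}$ on $A$. Together these give

$$\mathrm EX_A\le\frac n2\Lambda_\beta(\gamma)-n\gamma q+\mathrm E\log\int\exp\Big(\langle n\gamma e+\sqrt{n\gamma}\,z,\,g\rangle-\frac{n\gamma}2\|g\|^2\Big)\pi(dg).$$

On $\Omega$, replacing $g=\xi/\|\xi\|$ by $\xi$ changes the exponent by at most $C(n+\sqrt n\|z\|)n^{-2/5}$. After this replacement, we drop the restriction to $\Omega$ and evaluate the Gaussian integral. The last term is then at most

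$$\tfrac12\big[n\gamma^2e^T\Delta_\gamma e+\gamma\operatorname{Tr}\Delta_\gamma-\log\det(I+\gamma\Pi)\big]+o(n).$$

By (18), this is at most $\frac n{2K}\sum_k\psi(\gamma p_k)+o(n)$. By Jensen's inequality, that is at most $\frac n2\Psi_p(\gamma)+o(n)$. Hence

$$b(q+2\nu)^m+\mathrm EX_A\le\frac n2\big[\Psi_p(\gamma)-\Lambda_\beta(\gamma)\big]+C\nu n+o(n).\tag{23}$$

Since $\beta<B(p)$, (12) gives $\Psi_p\le\Lambda_{B(p)}<\Lambda_\beta$. The bracket in (23) is therefore negative uniformly for $q\in[\delta^{1/m}/2,2]$. Choose $\nu$ so small that (23) is at most $-2\delta_1n$ for some $\delta_1>0$ and all large $n$.

The function $X_A$ is Lipschitz in $Z$ with constant $(2^mb)^{1/2}$. It exceeds its mean by $\delta_1n$ with probability at most $e^{-n/C}$. By a union bound, the numerator of $\mathcal R_2$ is at most $e^{-\delta_1n+o(n)}$ with probability tending to one.

*Step 4: conclusion.* Average over $h\sim\pi$, so that $Y\sim G_\pi$. By (22) and Step 3, $\mathrm E\min(\mathcal R,3)\le1+o(1)$. Also $\mathrm E\mathcal R^{-1}=1$.

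The function $\min(x,3)+x^{-1}-2$ is nonnegative on $(0,\infty)$, and it is bounded away from zero outside any neighborhood of $1$. So $\mathcal R\to1$ in probability. The total variation distance equals $\mathrm E(1-\mathcal R^{-1})_+$, which tends to zero. ∎

### 4.4 Computational complexity

Algorithm 1 takes $O(M^2KN)$ operations. This is the order needed to form the covariance matrix of [2] with smoothing factor $K$. Algorithm 2 serves to establish the limit. Its last step relies on tests such as those of Lemma 4, for which we know no efficient implementation.

## 5 Discussions

The limit in Theorem 1 does not involve $\varepsilon$. At sufficiently low SNR, any fixed uncertainty in the noise spectrum costs as much as knowing only its upper bound. Theorem 1 is consistent with the walls of [1] that apply to all detectors, because those allow the noise to be non-Gaussian. The following questions remain open.

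(1) The limits are taken in order: first $\theta\to0$, then $MK\to\infty$. We have no rate of convergence, and we do not know how fast $MK$ may grow with $1/\theta$. The numerical values above are evaluations of the limiting formulas, not simulations.

(2) We have treated one real source with independent symbols. The constants for complex constellations, several sources or coded symbols are not determined here.

(3) For large $M$, Algorithm 1 uses a number of samples proportional to $M^2K$, whereas the optimum is proportional to $MK$. Evidence for a computational gap of this kind is known for independent samples [8]. We have not proved such a gap for dispersive channels.

## 6 Conclusions

A real source with iid, bounded, symmetric symbols can be sensed at arbitrarily low SNR through an unknown finite channel, in stationary Gaussian noise of unknown bounded spectrum. The optimal number of samples has been found in the low-SNR limit, and its constant has been evaluated for large arrays and long channels. For symbols of nonzero kurtosis and a fixed number of receivers, a simple statistic of the energy fluctuations attains the optimal dependence on both the SNR and the channel length in this limit.

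## Appendix A

We prove Lemma 1. Constants may depend on $M$, $K$, the filters $g$ and the symbol distribution, but not on $f$. The case $H_0$ is obtained by setting the signal to zero.

*Part 1.* Write $y_g=\sqrt\theta\,u+\zeta_g$, where $u(t)=\sum_\tau\rho_\tau(g,h)s(t-\tau)$. When its second argument is omitted, $\mathsf H_j$ is taken with the true variance of its first argument. The generating function gives

$$\mathsf H_j(y_g)=\sum_{i=0}^j\binom ji\theta^{i/2}\mathsf H_i(u)\mathsf H_{j-i}(\zeta_g).\tag{24}$$

It also gives $\mathrm E\mathsf H_j(u)=0$ for $0<j<m$, and $\mathrm E\mathsf H_m(u)=\kappa\Gamma(g,h)$.

Let $R$ be the covariance matrix of $(\zeta_g(t))_{t\le N'}$. Since $f\preceq I$, we have $\|R\|\le K\|g\|^2$. For $l\ge1$, the covariance matrix of $(\mathsf H_l(\zeta_g(t)))_t$ is $l!R^{\circ l}$, where $R^{\circ l}$ is the entrywise power. It satisfies $\|R^{\circ l}\|\le\|R\|^l$.

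Sum (24) over $t$ and divide by $\sqrt{N'}$. By conditioning on the bounded sequence $u$, each term with $0<i<j$ is $O_P(\sqrt\theta)$. The term $i=j$ differs from its mean by $O_P(\sqrt\theta)$, because $u$ has finite range of dependence. Thus, for $1\le j\le m$,

$$\sqrt{N'}\;\overline{\mathsf H_j(y_g)}=\sqrt{N'}\;\overline{\mathsf H_j(\zeta_g)}+\sqrt{N'}\,\theta^{j/2}\mathrm E\mathsf H_j(u)+o_P(1)=O_P(1).\tag{25}$$

The error in the estimated variance is $\Delta=\overline{\mathsf H_2(y_g)}=O_P(N^{-1/2})$. Moreover,

$$\mathsf H_m(y;v+\Delta)=\sum_{i=0}^{m/2}\frac{m!}{i!\,(m-2i)!}\Big(-\frac\Delta2\Big)^i\mathsf H_{m-2i}(y;v).$$

Since $m\ge4$, (25) shows that the average of each term with $i\ge1$ is $O_P(1/N)$. Part 1 now follows from (25) with $j=m$ and from (8).

*Part 2.* Write the noise as $\mathcal A$ applied to white noise, where $\mathcal A$ is the self-adjoint filter on $\ell^2(\mathbb Z;\mathbb R^M)$ with response $f^{1/2}$. Let $g^{(t)}$ be $g$ translated by $t$. Then $F(g)$ lies in the $m$th Wiener chaos, and

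$$\operatorname{Var}\Big(\sum_g\alpha_gF(g)\Big)=\Big\|\mathcal A^{\otimes m}\frac1{\sqrt{N'}}\sum_g\sum_{t\le N'}\alpha_g\,(g^{(t)})^{\otimes m}\Big\|^2.$$

For $\mathcal A=I$ this tends to $\|\sum_g\alpha_gT(g)\|^2$, by (4). The variance statements follow, since the spectrum of $\mathcal A$ lies in $[0,1]$, and in $[1-o(1),1]$ if $f\succeq(1-o(1))I$.

The fourth moment theorem of Nualart, Peccati and Tudor [23, Theorems 5.2.7 and 6.2.3] states the following. A vector of elements of a fixed chaos, with convergent covariance, is asymptotically Gaussian if the contractions of orders $1,\dots,m-1$ of each kernel with itself tend to zero. For $F(g)$, the squared norm of the $l$th contraction is a constant times

$$N'^{-2}\operatorname{Tr}\big[(R^{\circ l}R^{\circ(m-l)})^2\big]=O(1/N).$$

This proves Part 2.

*Part 3.* Let $R_{ij}(\tau)=\mathrm E\,\zeta_{g_i}(t)\zeta_{g_j}(t+\tau)$. By Parseval's identity, $\sum_\tau R_{ij}(\tau)^2\le C$. Consider the $\ell^m$ norm on $|\tau|<N'$ with weights $1-|\tau|/N'$. The covariance of $F(g_i)$ and $F(g_j)$ is the $m$th power of the norm of $R_{ij}$, and (7) is that of $\tilde R_{ij}$. It suffices to show that $\tilde R_{ij}-R_{ij}\to0$ in this norm, in probability.

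The bias is $O(\theta)$ and is confined to $|\tau|<2K$. With $k=N'-|\tau|$, the centered part of $\tilde R_{ij}(\tau)$ has $m$th moment at most $Ck^{-m/2}$. To see this, separate three kinds of products.

- The noise–noise products form an element of the second chaos with variance $O(1/k)$, so hypercontractivity applies.
- Given the symbols, the signal–noise products form a centered Gaussian variable with variance $O(1/k)$.
- The signal–signal products depend on $O(k)$ symbols, each with influence $O(1/k)$, so the bounded differences inequality applies.

The expected $m$th power of the norm of the centered part is therefore at most $(C/N')\sum_{k\le N'}k^{1-m/2}$, which tends to zero. ∎

## Appendix B

We prove Lemma 2 by bounding the Fisher information one coordinate at a time.

Stack the data into $x\in\mathbb R^{MN}$. Let $\mathbb H$ be the $MN\times(N+K-1)$ convolution matrix of the channel, so that $\|\mathbb H\|^2\le K$. Put

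$$w=(s+z)/\sqrt2,\qquad A=\sqrt{2\theta}\,\mathbb H,$$

where $z$ is standard Gaussian and independent of $s$. By (3), for small $\theta$ the law $P_h$ is that of

$$x=Aw+(I-AA^T)^{1/2}z',$$

with $z'$ another independent standard Gaussian vector.

Let $\varrho$ be the density of one coordinate $w_i$, and put $\chi(y)=y+\varrho'(y)/\varrho(y)$. Since $s$ is bounded, $|\chi(y)|\le C(1+|y|)$. The moments of $w_i$ of order below $m$ are Gaussian. Integration by parts therefore gives

$$\mathrm E[\chi(w_i)w_i^l]=\begin{cases}0,&0\le l\le m-2,\\2^{-m/2}\kappa,&l=m-1.\end{cases}\tag{26}$$

For a smooth function $G$ of compact support, integration by parts in $w$ and in $z'$ gives

$$\mathrm E[xG(x)-\nabla G(x)]=\mathrm E[A\chi(w)G(x)],$$

where $\chi$ acts coordinatewise. Hence $L=dP_h/dP_0$ satisfies

$$\nabla\log L(x)=\mathrm E[A\chi(w)\mid x].\tag{27}$$

Fix a row $a$ of $A$. It is supported on a set $\mathcal I$ of $K$ indices. Put $\Xi(w)=\sum_{i\in\mathcal I}A_{ai}\chi(w_i)$. Revealing the $w_i$ with $i\notin\mathcal I$ can only increase the mean square of $\mathrm E[\Xi\mid x]$. Once they are revealed, the data are equivalent, for inference on $w_{\mathcal I}$, to

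$$y=\Sigma^{1/2}w_{\mathcal I}+z'',\qquad\Sigma=A_{\mathcal I}^T(I-AA^T)^{-1}A_{\mathcal I}.$$

Here $z''$ is standard Gaussian in $\mathbb R^K$, and $A_{\mathcal I}$ consists of the columns indexed by $\mathcal I$. Note that $\Sigma_{ij}=(A^TA)_{ij}+O(\theta^2)$.

Put $k(y,w)=\exp(y^T\Sigma^{1/2}w_{\mathcal I}-w_{\mathcal I}^T\Sigma w_{\mathcal I}/2)$. By Jensen's inequality, $\mathrm E_wk(y,w)\ge e^{-\operatorname{Tr}\Sigma/2}$ for all $y$. Let $w'$ be an independent copy of $w$. Then

$$\mathrm E\big(\mathrm E[\Xi\mid y]\big)^2=\int\frac{(\mathrm E_w[\Xi(w)k(y,w)])^2}{\mathrm E_wk(y,w)}\,\mathcal N(0,I)(dy)\le e^{\operatorname{Tr}\Sigma/2}\,\mathrm E\big[\Xi(w)\Xi(w')\,e^{w_{\mathcal I}^T\Sigma w'_{\mathcal I}}\big].$$

Expand the last exponential. By (26) and independence, the terms of order at most $m-2$ vanish. At order $m-1$, only the monomial $w_i^{m-1}$ is correlated with $\chi(w_i)$. The remainder is $O(\theta^{m+1})$, because $|\Xi|\le C\sqrt\theta(1+\|w_{\mathcal I}\|)$, $\|\Sigma\|=O(\theta)$, and $w$ has Gaussian tails. Therefore

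$$\mathrm E\big(\mathrm E[\Xi\mid x]\big)^2\le\frac{2^{-m}\kappa^2}{(m-1)!}\sum_{i,j}A_{ai}A_{aj}(A^TA)_{ij}^{m-1}+C\theta^{m+1},$$

with $C$ independent of $N$ and $a$.

Now sum over the rows. Apart from a bounded number of boundary entries, $(\mathbb H^T\mathbb H)_{ij}=\rho_{i-j}(h,h)$. By (4) and (27), the Fisher information $\mathcal J(\theta)=\mathrm E_{P_h}\|\nabla\log L\|^2$ satisfies

$$\mathcal J(\theta)\le\frac{\kappa^2\theta^m}{(m-1)!}\big(N\|T(h)\|^2+C\big)+CN\theta^{m+1}$$

for all $N$ and all small $\theta$.

The Ornstein–Uhlenbeck flow at time $t$ maps $P_h$ to the same law with $\theta$ replaced by $\theta e^{-2t}$. De Bruijn's identity [24] states that the relative entropy is the integral of the Fisher information along this flow. Hence

$$D(P_h\|P_0)=\int_0^\infty\mathcal J(\theta e^{-2t})\,dt\le\frac{\kappa^2\theta^m}{2\,m!}\big(N\|T(h)\|^2+C\big)+CN\theta^{m+1}.$$

Along (8), the right side tends to $b\|T(h)\|^2/2$. ∎
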